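\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}
\title{\sc Multivariate Regular Variation and Its Failure in Preferential Attachment Trees with Homogeneous Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study preferential attachment trees in which a node has $d\ge2$ degrees. Up to a bounded error, the attachment weights are smooth, strictly positive functions of the degree vector, homogeneous of order one. Such a rule defines a flow on the simplex. Suppose that the flow is gradient-like, with hyperbolic equilibria and transverse invariant manifolds. We assign an index to each equilibrium and prove that, if the smallest index is attained only once, the limiting degree distribution is multivariate regularly varying with that index. The angular measure is explicit and is carried by the unstable manifold of the minimizing equilibrium. If this equilibrium is a sink, the tree has a persistent hub. If it is a saddle or a source, the largest degrees have a Poisson limit and belong to nodes born late. The joint mass function is regularly varying on an open cone around each source. When the flow has a limit cycle, regular variation can fail, already for $d=3$.
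\end{abstract}

\noindent{\bf Keywords:} Multivariate regular variation, mass functions, preferential attachment, nonlinear urns, Morse--Smale flows, hubs.

\section{Introduction}
Preferential attachment is the usual explanation for heavy tails in network data. With one degree per node, weights that grow linearly in the degree produce a power law. Nodes of real networks have several degrees, such as in- and out-degree or the degrees in different layers. The corresponding notion of a power law is multivariate regular variation, and one would like to know which attachment rules produce it.

For the directed model of \cite{BBCR}, regular variation of the joint degree distribution was proved in \cite{SRTDWW,RS}. Wang and Resnick \cite{WR} distinguished regular variation of a measure from that of its mass function and established the latter for the same model. Later work covers further directed models \cite{Britton} and reciprocity \cite{WR2,WR3}. In all of these the weights are affine, and the proofs rest on explicit formulas or on the branching property of the degree vector. Nonlinear weights that couple several degrees were proposed by Nicosia, Bianconi, Latora and Barthelemy \cite{NBLB}. Their mean-field calculation predicts a power law when the weights are homogeneous of order one, but they also found that mean-field theory misses the joint behavior.

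We treat general homogeneous weights, assumed smooth and strictly positive, in every dimension. The proportions among the degrees of a large node follow a vector field $h$ on the simplex, while its total degree grows at a rate $g$ that depends on these proportions. Suppose that $h$ is gradient-like, with hyperbolic zeros and transverse invariant manifolds, and let $\kappa$ be the Malthusian parameter of the network. The tail index is then
\begin{equation}\label{index}
\alpha=\min_{r:\,h(r)=0}\Big\{\frac{\kappa}{g(r)}+\beta_r\Big\},
\end{equation}
where $\beta_r$ is the sum of the positive real parts of the eigenvalues of $Dh(r)$. If the minimizer is unique, we obtain multivariate regular variation and identify the limit measure up to a constant (Theorem~\ref{main}). The minimizer can be unstable, although urn processes avoid unstable equilibria almost surely \cite{Pemantle}. In that case the largest degrees have the same Poisson limit as an independent sample; in the stable case one old node leads forever (Theorem~\ref{hubs}). Homogeneity alone does not give regular variation: a limit cycle can make the tail oscillate (Theorem~\ref{cycle}).

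Our networks are trees. Strict positivity excludes weights whose homogeneous part vanishes on an axis, so the results complement those for the model of \cite{BBCR} and do not cover the particular kernels of \cite{NBLB}. When the minimum in \eqref{index} is tied, we determine the tail only up to logarithmic factors.

Several ingredients have earlier sources. The branching embedding is that of \cite{RTV}. The degree vector of a node is a nonlinear urn \cite{HLS}, and its comparison with a flow is standard \cite{Benaim}; see \cite{Franchini} for large deviations with two colors and \cite{KMH} for local limit theorems in stochastic approximation. That unstable Jacobians govern escape rates, also under small noise, is classical \cite{BR,Kifer}. Eigendistributions carried by unstable manifolds appear in \cite{DR}. Our main step is a comparison of the lattice process with compositions of smooth maps, accurate enough to give exact asymptotics for events of polynomially small probability. For persistence of hubs with a single degree see \cite{DM,BB}, and for Fr\'echet limits caused by random fitness see \cite{LO}.

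Section~\ref{prelim} describes the model and the hypotheses. The comparison is proved in Section~\ref{transfer}. Section~\ref{equil} deals with equilibria and applies the outcome to the network. Section~\ref{periodic} treats limit cycles, and Section~\ref{largest} the largest degrees.

\section{Preliminaries}\label{prelim}
\subsection{Regular Variation of Measures and Mass Functions}
For $x\in\RR_+^d$ write $|x|=\sum_kx_k$, and let $\be_1,\dots,\be_d$ be the unit vectors. Convergence in $\MM=\MM(\RR_+^d\setminus\{0\})$ means convergence of the integrals of bounded continuous functions that vanish near $0$; see \cite{LRR}. A random vector $D$ is regularly varying with index $\alpha$ if $t\PP[D/b(t)\in\cdot\,]\to\nu\ne0$ in $\MM$ for some $b\in RV_{1/\alpha}$. Equivalently, $\PP[|D|>t]\in RV_{-\alpha}$ and the law of $D/|D|$ given $|D|>t$ converges weakly \cite[Theorem 6.1]{Resnick}.

We call a mass function $p$ regularly varying on an open cone if, for some $a$, $t^ap([tx])$ has a positive finite limit at every $x$ in the cone. Here $t\to\infty$ through the reals, so this includes embeddability in the sense of \cite{WR}. The letters $c,C$ denote positive constants that may change from line to line.

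\subsection{The Network Model}
Each end of an edge has a type in $\{1,\dots,d\}$. The end opposite to one of type $k$ has type $\bar k$, where $k\mapsto\bar k$ is a fixed involution. Directed graphs correspond to $d=2$ and $\bar1=2$, and graphs with $d$ edge colors to $\bar k=k$. In the graph with $n$ nodes, $D_v(n)\in\ZZ_+^d$ counts the edge ends of each type at node $v$.

Start with one edge joining nodes $1$ and $2$. Given the graph with $n$ nodes, choose a pair $(v,k)$ with probability proportional to $f_k(D_v(n))$. Join node $n+1$ to $v$ by an edge whose end at $v$ has type $k$. The following assumption is in force throughout.
\begin{itemize}
\item[(A)] The rule $f:\ZZ_+^d\setminus\{0\}\to(0,\infty)^d$ satisfies $f(x)=\varphi(x)+O(1)$, where $\varphi:\RR_+^d\setminus\{0\}\to(0,\infty)^d$ is $C^3$ and $\varphi(tx)=t\varphi(x)$ for $t>0$.
\end{itemize}
Put $F=\sum_kf_k$. We identify the simplex $\Delta=\{\theta\in\RR_+^d:|\theta|=1\}$ with a subset of $\RR^{d-1}$ by dropping the last coordinate. On $\Delta$ define
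\[
g=\sum_k\varphi_k,\qquad \pi=\varphi/g,\qquad h(\theta)=\pi(\theta)-\theta .
\]
The field $h$ points strictly inward on the boundary. Let $\Phi_t$ be its flow. A zero $r$ of $h$ is hyperbolic if $Dh(r)$ has no eigenvalue on the imaginary axis. It then has stable and unstable manifolds $W^s(r)$ and $W^u(r)$. It is a sink if $W^u(r)=\{r\}$, a source if $W^u(r)$ is open, and a saddle otherwise. Our main hypothesis is the following.
\begin{itemize}
\item[(G)] All zeros of $h$ are hyperbolic, $W^u(r)$ is transverse to $W^s(r')$ for all zeros $r,r'$, and some continuous function $L$ on $\Delta$ strictly decreases along every nonconstant orbit.
\end{itemize}
For $d=2$ this says only that the zeros of $h$ are simple.

Given $\lambda>0$ and a hyperbolic zero $r$, set
\[
V=\frac\lambda g,\qquad w_t(\theta)=\exp\Big\{-\int_0^tV(\Phi_s\theta)\,\dd s\Big\},\qquad \alpha_r=\alpha_r(\lambda)=V(r)+\beta_r .
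\]
Let $\operatorname{div}^uh$ be the divergence of $h$ along $W^u(r)$ for the induced Riemannian volume; it equals $\beta_r$ at $r$. Let $\mu_r$ be the measure on $W^u(r)$ whose density for this volume is
\begin{equation}\label{psi}
\psi_r(y)=\exp\int_0^\infty\big(\alpha_r-V-\operatorname{div}^uh\big)(\Phi_{-t}y)\,\dd t .
\end{equation}
The integrand decays exponentially. For a sink, $\mu_r$ is the unit mass at $r$. A change of variables gives
\begin{equation}\label{eigen}
\int w_t\cdot(\phi\circ\Phi_t)\,\dd\mu_r=e^{-\alpha_rt}\int\phi\,\dd\mu_r,\qquad \phi\ge0 .
\end{equation}

\subsection{Embedding in a Branching Process}
Let $X$ be the continuous-time chain that jumps from $x$ to $x+\be_k$ at rate $f_k(x)$. It does not explode, since $F(x)\le C|x|$. We write $\PP_k,\EE_k$ when $X(0)=\be_k$. Let $\tau_n$ be the time at which $|X|$ reaches $n$, let $\theta_n=X(\tau_n)/n$, and define
\[
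u(x)=\EE\big[e^{-\lambda\tau_{|x|}};X(\tau_{|x|})=x\big],\qquad U_n(\cdot)=\EE\big[e^{-\lambda\tau_n};\theta_n\in\cdot\,\big].
\]
Give each node $v$ a copy $X^v$ of the chain, started at its birth time $\sigma_v$. Each jump $\be_k$ creates a child with initial state $\be_{\bar k}$, which we call a node of type $\bar k$. By lack of memory, $D_v(n)=X^v(\sigma_n-\sigma_v)$ realizes the network. This is a $d$-type Crump--Mode--Jagers process with Laplace matrix
\[
m_{kl}(\lambda)=\EE_k\int_0^\infty e^{-\lambda t}f_{\bar l}(X(t))\,\dd t .
\]

\begin{lemma}\label{cmj}
Suppose that for some increasing homeomorphism $\alpha(\cdot)$ of $(0,\infty)$, and for every $\lambda$ and $k$,
\begin{equation}\label{rough}
c\,n^{-\alpha(\lambda)}\le\EE_ke^{-\lambda\tau_n}\le n^{-\alpha(\lambda)+o(1)} .
\end{equation}
Then $m(\kappa)$ has Perron root $1$ for a unique $\kappa$, and $\alpha(\kappa)>1$. Let $\rho$ be the probability vector with $\rho\,m(\kappa)=\rho$. There is a random $W\in(0,\infty)$ such that, almost surely, the number of nodes of type $k$ born by time $t$ is asymptotic to $\rho_kWe^{\kappa t}$, and
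\begin{equation}\label{limit}
\frac1n\#\{v\le n:D_v(n)=x\}\to p(x):=\PP[D=x].
\end{equation}
Here $D$ is the state of $X$, started from $\rho$, at an independent exponential time of rate $\kappa$.
\end{lemma}

\begin{proof}
Since $f_l/F\ge c$, the entry $m_{kl}(\lambda)$ is comparable to $\sum_{n\ge2}\EE_ke^{-\lambda\tau_n}$. It is therefore finite exactly when $\alpha(\lambda)>1$. On that interval the Perron root decreases continuously and strictly from $\infty$ to $0$, by monotone convergence. This gives $\kappa$. For $q>1$ close to $1$, the $L^q$ norm of $\sum_ne^{-\kappa\tau_n}$ is at most $\sum_nn^{-\alpha(q\kappa)/q+o(1)}<\infty$.

We now use Nerman's theorem in the form of \cite[Theorem 2.4 and Proposition 4.1]{IM}. It applies to an irreducible nonlattice process whose Laplace matrix is finite at some point below the Malthusian parameter $\kappa$, and whose discounted offspring count has a finite $x\log x$ moment. For each bounded c\`adl\`ag characteristic $\phi\ge0$, it states that $e^{-\kappa t}$ times the population counted with $\phi$ converges a.s.\ to $W\sum_k\rho_k\int_0^\infty\kappa e^{-\kappa s}\EE_k\phi(s)\,\dd s$. The variable $W$ does not depend on $\phi$ and is positive on survival, which here is certain. Apply this to the descendants of nodes $1$ and $2$, with $\phi$ the indicator of a type or of a degree.
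\end{proof}

With $\lambda=\kappa$ and initial law $\rho$ we have
\begin{equation}\label{pu}
p(x)=\frac{\kappa\,u(x)}{\kappa+F(x)},\qquad \PP[|D|\ge n]=U_n(\Delta).
\end{equation}
The identity $\sum_{k,l}\rho_km_{kl}(\kappa)=1$ gives $\EE|D|=2$ and $\EE F(D)=\kappa$.

\section{Mass Functions and Compositions of Smooth Maps}\label{transfer}
Fix $\lambda>0$. We begin with a local limit theorem for the stretch in which the total degree grows by a bounded factor. A probability is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in the initial state. Let $\gamma_\Sigma$ be the centered normal density on $\RR^{d-1}$ with covariance $\Sigma$, and let $\gamma=\gamma_I$. Let $\Gamma(\theta)$ be the covariance, in $\RR^{d-1}$, of a step equal to $\be_k$ with probability $\pi_k(\theta)$. The matrix
\[
\Sigma_t(\theta)=\int_0^te^{-s}D\Phi_{t-s}(\Phi_s\theta)\,\Gamma(\Phi_s\theta)\,D\Phi_{t-s}(\Phi_s\theta)^\top\dd s
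\]
is positive definite for $t>0$ and is $C^1$ in $\theta$.

\begin{lemma}\label{block}
Let $X(0)=n\theta$ with $\theta\in\Delta$, let $2n\le n'\le4n$, and put $t=\log(n'/n)$.
\begin{enumerate}
\item For each $\epsilon>0$, outside an event of negligible probability, all $m\in[n,n']$ satisfy
\[
\|\theta_m-\Phi_{\log(m/n)}\theta\|\le\epsilon n^{-1/2}\log n,\qquad |\lambda\tau_m+\log w_{\log(m/n)}(\theta)|\le n^{-1/3}.
\]
\item Uniformly in $\theta$, $n'$ and $x$ with $|x|=n'$,
\[
u(x)=w_t(\theta)\Big(\frac{\sqrt n}{n'}\Big)^{d-1}\Big\{\gamma_{\Sigma_t(\theta)}\big(\sqrt n\,(x/n'-\Phi_t\theta)\big)+O(n^{-c})\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The step from level $m$ has law $\pi(\theta_m)+O(1/m)$. Hence
\[
\theta_{m+1}=\theta_m+\frac{h(\theta_m)+\chi_m}{m+1}+O(m^{-2}),
\]
where $\chi_m$ is the step minus its conditional mean. The points $\bar\theta_m=\Phi_{\log(m/n)}\theta$ satisfy the same recursion without $\chi_m$. The inequalities of Azuma and Gronwall give
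\[
\PP\big[\max_m\|\theta_m-\bar\theta_m\|>sn^{-1/2}\big]\le Ce^{-cs^2}.
\]
Given the jump chain, the holding times are independent exponentials with rates $mg(\theta_m)+O(1)$. Bernstein's inequality now completes (1). It also shows that for (2) we need only estimate $\PP[X(\tau_{n'})=x]$.

Linearizing the recursion gives
\[
\theta_m-\bar\theta_m=\sum_{l=n}^{m-1}\frac{A_{l,m}\chi_l}{l+1}+O_{L^1}(1/n),
\]
with deterministic matrices $A_{l,m}=D\Phi_{\log(m/l)}(\bar\theta_l)+O(1/n)$. Use common uniform variables to couple the steps with independent steps of laws $\pi(\bar\theta_l)$. Each pair disagrees with probability $O(n^{-1/2})$. By orthogonality of martingale differences, $\sqrt n(\theta_m-\bar\theta_m)$ is then within $O(n^{-1/4})$ in $L^1$ of a sum of independent centered vectors. These are bounded by $Cn^{-1/2}$ and have total covariance $\Sigma_{\log(m/n)}(\theta)+O(1/n)$. Smoothing a Lipschitz test function $\phi$ at scale $n^{-1/6}$ and using Lindeberg replacement, we obtain
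\begin{equation}\label{lind}
\big|\EE\phi(\sqrt n(\theta_m-\bar\theta_m))-\EE\phi(Z_m)\big|\le Cn^{-1/6}\operatorname{Lip}(\phi),
\end{equation}
where $Z_m$ is centered normal with that covariance.

Let $\delta=n^{-1/(12d)}$, $b=[n\delta^2]$ and $m=n'-b$. Modify the chain by making its last $b$ steps independent with laws $\pi(\bar\theta_l)$. Under both the original and the modified law, $\|\theta_l-\bar\theta_l\|\le n^{-1/2}\log n$ throughout, except with negligible probability. While this holds, the log likelihood ratio has increments $O(n^{-1/2}\log n)$, with conditional means $O(n^{-1}\log^2n)$ under either law. By Azuma's inequality it is $O(\delta\log^2n)$ outside a set of paths negligible for both. So the two probabilities of ending at $x$ agree up to a factor $1+O(\delta\log^2n)$ and a negligible term.

The independent steps give probability at least $c$ to each $\be_k$. By the classical local limit theorem, the mass function of their sum differs from the matching normal density by $O(b^{-d/2})$. Since $(l+1)\bar\theta_{l+1}-l\bar\theta_l=\pi(\bar\theta_l)+O(1/n)$, the sum has mean $n'\bar\theta_{n'}-m\bar\theta_m+O(1)$. Evaluate the normal density at $x-m\theta_m$ and multiply by $(n'/\sqrt n)^{d-1}$. The result is a function of $\sqrt n(\theta_m-\bar\theta_m)$ with Lipschitz constant $O(\delta^{-d})$. By \eqref{lind}, its expectation is within $O(n^{-1/12})$ of a convolution of two normal densities. This convolution has mean $O(n^{-1/2})$ and covariance $\Sigma_t(\theta)+O(\delta^2)$. The error from the classical theorem becomes $O(n^{-1/2}\delta^{-d})$, and (2) follows.
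\end{proof}

Write $\Phi,w,\Sigma$ for $\Phi_t,w_t,\Sigma_t$ at $t=\log2$. Extend $g$ and $\pi$ smoothly, and fix a compact convex neighborhood $\Delta'$ of $\Delta$ so small that $\Phi(\Delta')$ lies in the interior of $\Delta$. A sequence of $C^1$ maps $(G_j)_{j\ge j_0}$ on $\Delta'$ is \emph{admissible} if
\[
\|G_j-\Phi\|_{C^1}\le2^{-j/3}.
\]
We always take $j_0$ large, so each $G_j$ embeds $\Delta'$ in the interior of $\Delta$. An \emph{admissible orbit} is a sequence with $y_{l+1}=G_l(y_l)$. For a bounded function $q\ge0$ on $\Delta'$, let $\LL_{i,j}q$ be the density of the image of the measure
\[
q(y_i)\prod_{l=i}^{j-1}w(y_l)\,\dd y_i
\]
under $y_i\mapsto y_j$.

Fix the initial state of $X$. For $n=2^j$, let $q_j$ equal $n^{d-1}u(x)$ on the cube of side $1/n$ centered at $x/n$, for each $x$ with $|x|=n$, and zero elsewhere. The next theorem reduces the asymptotics of $q_j$ to those of the deterministic operators $\LL_{i,j}$.

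\begin{theorem}\label{compare}
For each large $J$ there are a random admissible sequence, numbers $c_{J,j}$ with a positive limit as $j\to\infty$, and a continuous function $\tilde q_J\ge0$ supported in the interior of $\Delta$, such that
\[
q_j\ge q_{J,j}:=c_{J,j}\,\EE\LL_{J,j}\tilde q_J\quad\text{a.e.},\qquad j\ge J .
\]
The function $\tilde q_J$ is positive on a fixed neighborhood of the zeros of $h$. Moreover, let $\ell_j$ be positive linear functionals on $L^1(\Delta')$ such that, for some $j_0$ and all admissible sequences,
\begin{equation}\label{apriori}
\ell_j(\LL_{i,j}1)\le C2^{Ci},\qquad j\ge i\ge j_0 .
\end{equation}
Then $\ell_j(q_j)$ is bounded, and $\sup_{j\ge J}\ell_j(q_j-q_{J,j})\to0$ as $J\to\infty$.
\end{theorem}

\begin{proof}
Put $G_j^\xi(\theta)=\Phi(\theta)+2^{-j/2}\Sigma(\theta)^{1/2}\xi$. Any choice of $\xi_j$ with $\|\xi_j\|\le j$ gives an admissible sequence. By the Markov property, $q_{j+1}(y)=\int q_j(\theta)k_j(\theta,y)\,\dd\theta$. Here $k_j$ is $(2n)^{d-1}$ times the quantity in Lemma~\ref{block}(2), with $n=2^j$, $n'=2n$, and $\theta,y$ rounded to their lattices. Rounding costs $O(n^{-1/2})$ inside the braces. So the substitution $y=G_j^\xi(\theta)$ gives
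\[
k_j(\theta,y)\,\dd y=w(\theta)\{\gamma(\xi)+O(2^{-cj})\}\,\dd\xi .
\]
For $\|\xi\|>j$, Lemma~\ref{block}(1) gives $k_j\le\epsilon_{j+1}$, where $\epsilon_j=O(2^{-Aj})$ for every $A$. Decrease $c$ and define
\[
\gamma_j^-=(\gamma-2^{-cj})^+,\qquad \gamma_j^+=(\gamma+2^{-cj})\mathbf 1_{\{\|\xi\|\le j\}} .
\]
For large $j$ both vanish on $\|\xi\|>j$, and both have integral $1+O(2^{-cj/2})$. Let $K_j^\pm$ be the integral against $\gamma_j^\pm(\xi)\,\dd\xi$ of the one-step operator $\LL_{j,j+1}$ of the map $G_j^\xi$. We have shown that
\[
K_j^-q_j\le q_{j+1}\le K_j^+q_j+\epsilon_{j+1}\quad\text{a.e. on }\Delta' .
\]
Write $K^\pm_{i,j}=K^\pm_{j-1}\cdots K^\pm_i$, and redefine $\epsilon_{j_0}=\sup q_{j_0}$. Iteration gives $q_j\le\sum_{i=j_0}^j\epsilon_iK^+_{i,j}1$. Each $K^+_{i,j}$ is a mixture of operators $\LL_{i,j}$ with bounded total weight, so \eqref{apriori} bounds $\ell_j(q_j)$. Iterating from an index $I$ instead gives
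\[
0\le q_j-K^-_{I,j}q_I\le\sum_{i=j_0}^I\epsilon_i(K^+_{I,j}-K^-_{I,j})K^+_{i,I}1+\sum_{i=I+1}^j\epsilon_iK^+_{i,j}1 .
\]
The difference $K^+_{I,j}-K^-_{I,j}$ is a mixture against the nonnegative density $\bigotimes_l\gamma_l^+-\bigotimes_l\gamma_l^-$, whose integral is $O(2^{-cI/2})$. Thus $\ell_j$ of the right side is at most
\[
C2^{-cI/2}\sum_i\epsilon_i2^{Ci}+C\sum_{i>I}\epsilon_i2^{Ci},
\]
which tends to $0$ as $I\to\infty$.

Take $I=J-1$, $\tilde q_J=K_I^-q_I$ and $c_{J,j}=\prod_{l=J}^{j-1}\int\gamma_l^-$, and let the $\xi_l$ be independent with densities proportional to $\gamma_l^-$. The function $\tilde q_J$ is continuous because $K_I^-$ has a continuous kernel. The zeros of $h$ are interior fixed points of $\Phi$, and $u(x)>0$ whenever $x\ge X(0)$. This gives the positivity of $\tilde q_J$.
\end{proof}

\section{Regular Variation and Equilibria}\label{equil}
Let $r$ be a hyperbolic zero. Write $y-r=(a,b)\in E^u\oplus E^s$, where $E^u$ and $E^s$ are the unstable and stable subspaces of $D\Phi(r)$. Choose norms in which $D\Phi(r)^{-1}|_{E^u}$ and $D\Phi(r)|_{E^s}$ are strict contractions, and use their maximum on the sum. Let $N_r=B^u\times B^s$ be a small closed ball about $r$, called its \emph{box}. A \emph{plaque} is the graph of a $1$-Lipschitz map $B^u\to B^s$. It carries the measure $\dd a$, which is a unit mass if $E^u=\{0\}$.

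We use the standard properties of the graph transform \cite[Section 6.2]{KH}, valid when the box is small and $j_0$ is large. If $\mathcal P$ is a plaque, then so is $G_l(\mathcal P)\cap N_r$, and $G_l$ uniformly expands $a$-distances on $\mathcal P$. This operation contracts both the distance between graphs and the distance between their slopes. Hence after $t$ steps a plaque is within $o(1)$ of the local unstable manifold $W^u_\loc(r)$ in Lipschitz norm. The convergence as $t\to\infty$ is uniform over plaques, starting indices and admissible sequences.

\begin{lemma}\label{local}
Transport a measure $q\,\dd a$ on a plaque from index $i$ to index $j$ with the weight $\prod_{l=i}^{j-1}w(y_l)$, keeping only orbits that remain in $N_r$. Write the resulting measure on the final plaque as $2^{-\alpha_r(j-i)}Q_j(a)\,\dd a$. Then $Q_j\le C\sup q$, uniformly in the plaque, the indices and the admissible sequence.

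If the initial plaque is $B^u\times\{b\}$ and $q$ is continuous, then $Q_j$ converges uniformly as $j\to\infty$ to a multiple of the density of $\mu_r$ on $W^u_\loc(r)$. The multiple is positive if $q>0$.
\end{lemma}

\begin{proof}
Let $s_l=\|y_l-r\|$. Estimating $b_l$ from $y_{l-1}$ and $a_l$ from $y_{l+1}$ gives
\[
s_l\le\omega_0\max(s_{l-1},s_{l+1})+C2^{-l/3},\qquad i<l<j,
\]
with $\omega_0<1$. Fix $\omega<1$ larger than $\omega_0$ and $2^{-1/3}$. Considering the index at which $s_l/(\omega^{l-i}+\omega^{j-l})$ is largest, we get
\begin{equation}\label{close}
\|y_l-r\|\le C(\omega^{l-i}+\omega^{j-l}).
\end{equation}
Let $P_l$ be the slope of the $l$th plaque at $y_l$, which exists almost everywhere. The Jacobian of $a_l\mapsto a_{l+1}$ is $J_l=|\det(\partial_aG_l^u+\partial_bG_l^uP_l)|$, where $G_l^u$ is the $E^u$ component of $G_l$. We have $\|P_l\|\le1$, $|\det D\Phi(r)|_{E^u}|=2^{\beta_r}$ and $w(r)=2^{-V(r)}$. Therefore
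\[
Q_j(a_j)=q(y_i)\prod_{l=i}^{j-1}\frac{2^{\alpha_r}w(y_l)}{J_l},\qquad \log\frac{2^{\alpha_r}w(y_l)}{J_l}=O(\omega^{l-i}+\omega^{j-l}).
\]
This proves the bound.

For the second assertion, note that the plaques are now $C^1$. The surviving initial points form nested compact sets that shrink to a point. So for fixed $l$, the pair $(y_l,P_l)$ converges to a limit independent of $a_j$. At the other end, $(y_{j-l},P_{j-l})$ converges to $\Phi^{-l}y$ and the slope of $W^u_\loc(r)$ there, where $y$ is the point of $W^u_\loc(r)$ above $a_j$. Both limits are uniform in $a_j$, and the logarithms of the intermediate factors have a uniformly small sum.

Thus $Q_j$ converges to a constant times $\prod_{l\ge1}(2^{\alpha_r}w/J)(\Phi^{-l}y)$, where $J$ is the Jacobian of $\Phi$ on $W^u_\loc(r)$. This product is a continuous positive density with the invariance property \eqref{eigen} for $t=\log2$. Its ratio to the density of $\mu_r$ is continuous and invariant under $\Phi^{-1}$, hence constant.
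\end{proof}

Now assume (G). There are finitely many zeros, and we take the boxes so small that no step leads from one box to another. A \emph{stay} of an orbit is a maximal interval of indices spent in one box. The \emph{itinerary} of $(y_i,\dots,y_j)$ records its stays and their boxes.

\begin{lemma}\label{itin}
Assume (G), and let $j_0$ be large.
\begin{enumerate}
\item There is $T_0$ such that every admissible orbit has at most $T_0$ terms outside the boxes, and at most one stay longer than $T_0$ in each box.
\item Fix an itinerary whose stays have lengths $t_1,\dots,t_m$ in the boxes of $r_1,\dots,r_m$. The orbits following it contribute at most $C\prod_l2^{-\alpha_{r_l}t_l}$ to $\int\LL_{i,j}1$, where $C$ does not depend on the itinerary or the admissible sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By compactness, each step from a point of $\Delta$ outside the boxes lowers $L$ by at least some $4c>0$. Choose finitely many levels, with gaps less than $c$, that span the range of $L$ and avoid its values at the zeros. For each such level $s$, the map $\Phi$ sends the compact set $\{L\le s\}$ into $\{L<s\}$. So for large $j_0$ an admissible orbit cannot leave $\{L\le s\}$. Each step from outside the boxes crosses a level permanently, which bounds the number of such steps.

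It also follows that $L$ never exceeds an earlier value by more than $c$. Hence $L$ is lower by at least $2c$ during a later stay than during an earlier one. By \eqref{close}, a long stay in $N_r$ contains a point where $|L-L(r)|<c$. There cannot be two of these.

(2) We first examine the passage between two long stays. We claim that for each $T$ there are $T'>T$ and $C$ with the following property. Let $\mathcal P$ be a plaque in $N_r$ produced by at least $T'/2$ graph transforms, and let $s\le T$. Restrict $\dd a$ to the points of $\mathcal P$ that begin, $s$ steps later, a stay of length at least $T'$ in $N_{r'}$. This measure splits into at most $C$ parts. Each part, when transported for $s+s'$ steps with a suitable $s'\le T'/2$, is at most $C$ times an average of the measures of plaques in $N_{r'}$.

To prove the claim, consider the compact set $Z=W^u_\loc(r)\cap\Phi^{-s}W^s_\loc(r')$. At $z\in Z$, transversality provides a subspace $H\subset T_zW^u(r)$ complementary to $T_zW^s(r')$. By the inclination lemma \cite[Section 6.2]{KH}, we can choose $s'$ so that $\Phi^{s+s'}z$ is as close to $r'$, and $D\Phi^{s+s'}(z)H$ as close to $E^u(r')$, as we wish.

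Slice $\mathcal P$ near $z$ by affine subspaces parallel to the projection of $H$ on $E^u(r)$. Suppose that the neighborhood of $z$ is small, that $\mathcal P$ is Lipschitz close to $W^u_\loc(r)$, and that the maps are $C^1$ close to $\Phi$. On every slice, the transport map then differs from one fixed injective linear map by a map with small Lipschitz constant. The image of the slice is a graph of small slope near $r'$, so it extends to a plaque. The induced map between $a$-coordinates is uniformly bi-Lipschitz. Fubini's theorem gives the required bound near $z$.

Cover $Z$ by finitely many such neighborhoods. For large $T'$ the closeness conditions hold, since the indices involved are at least $T'/2$. By compactness, these neighborhoods also contain all points of $\mathcal P$ under consideration when $T'$ is large. This proves the claim.

An itinerary has at most $T_0+1$ stays. Put $T_1=1$, and let $T_{k+1}$ be the value of $T'$ for $T=(T_0+2)(T_k+2)$. For some $k\le T_0+2$, no stay has its length in $[T_k,T_{k+1})$. Call a stay long if its length is at least $T_{k+1}$. The stretches before, between and after the long stays have length at most $T$.

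At the start of the first long stay, the transported Lebesgue measure has a bounded density. It is thus at most $C$ times an average of the measures of the plaques $B^u\times\{b\}$. Now apply Lemma~\ref{local} and the claim alternately. Bounded stretches only change the constant, and only finitely many values of $k$ occur.
\end{proof}

Under (G), put $\alpha(\lambda)=\min_r\alpha_r(\lambda)$.

\begin{theorem}\label{chain}
Fix $\lambda>0$ and the initial state of $X$.
\begin{enumerate}
\item If $r$ is a hyperbolic source, then $u(x)\sim C|x|^{1-d-\alpha_r}\psi_r(x/|x|)$ as $|x|\to\infty$, uniformly for $x/|x|$ in compact subsets of $W^u(r)$.
\item Under (G), $c\,n^{-\alpha(\lambda)}\le U_n(\Delta)\le Cn^{-\alpha(\lambda)}(\log n)^C$ for large $n$.
\item Assume (G), and suppose that $\alpha_r(\lambda)=\alpha(\lambda)$ for only one zero $r$. Then $\mu_r$ is finite and $n^{\alpha(\lambda)}U_n$ converges weakly to $C\mu_r$. If $r$ is a sink, then also $U_{2^j}(\Delta\setminus N)=O(2^{-(\alpha(\lambda)+c)j})$ for every neighborhood $N$ of $r$.
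\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha=\alpha(\lambda)$. We first work along $n=2^j$.

(2) There are at most $C(j-i+1)^C$ itineraries. By Lemma~\ref{itin}, condition \eqref{apriori} holds for $\ell_j(q)=2^{\alpha j}j^{-C}\int q$, and the upper bound follows. For the lower bound use $q_j\ge q_{J,j}$, and apply Lemma~\ref{local} and Fatou's lemma in the box of a minimizer.

(3) Fix an admissible sequence. Let $j-i-m$ be the length of the longest stay of an orbit in $N_r$, with $m=j-i$ if there is none. By Lemma~\ref{itin}(1), all but boundedly many of the other $m$ steps are spent in boxes with $\alpha_{r'}>\alpha$. There are at most $C(m+1)^C$ itineraries with a given $m$. So by Lemma~\ref{itin}(2), the orbits with $m\ge M$ contribute at most
\begin{equation}\label{tail}
C2^{-\alpha(j-i)}2^{-cM}
\end{equation}
to $\int\LL_{i,j}1$. With $M=0$ this gives \eqref{apriori} for $\ell_j(q)=2^{\alpha j}\int q$.

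Let $q\ge0$ be continuous and supported in the interior of $\Delta$. Orbits with $m<M$ lie in $N_r$ throughout $[i+M,j-M]$. Consider all orbits with this last property. Apply Lemma~\ref{local} to the continuous density $\LL_{i,i+M}q$ on each plaque $B^u\times\{b\}$, and integrate over $b$. The last $M$ maps converge to $\Phi$ as $j\to\infty$. By \eqref{eigen}, the contribution of these orbits to $2^{\alpha j}\LL_{i,j}q$ converges weakly to $c_M$ times the restriction of $\mu_r$ to $\Phi^MW^u_\loc(r)$.

These limits increase with $M$ and have bounded mass, and $c_0>0$ if $q>0$ on $N_r$. Hence $\mu_r$ is finite. By \eqref{tail}, $2^{\alpha j}\LL_{i,j}q$ converges weakly to $(\lim_Mc_M)\mu_r$.

Bounded convergence now shows that $2^{\alpha j}q_{J,j}$ converges weakly to $C_J\mu_r$, with $C_J>0$. By Theorem~\ref{compare}, the remainder $2^{\alpha j}(q_j-q_{J,j})$ is nonnegative, and its mass is small uniformly in $j$ when $J$ is large. Therefore $2^{\alpha j}q_j$ converges weakly to $C\mu_r$ for some finite $C\ge C_J$. The same holds for $2^{\alpha j}U_{2^j}$.

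If $r$ is a sink, no admissible orbit leaves $N_r$. Orbits ending outside $N_r$ then have $m=j-i$. So \eqref{tail} gives \eqref{apriori} for $\ell_j(q)=2^{(\alpha+c)j}\int_{\Delta'\setminus N_r}q$. Taking $N_r$ in the interior of $N$ proves the last assertion.

(1) Let $K\subset W^u(r)$ be compact, and choose $M$ with $\Phi^{-M}K$ in the interior of $N_r$. For large $j_0$, backward admissible orbits from a neighborhood of $K$ are in $N_r$ after $M$ steps. They remain there, because $G_l$ is injective and $G_l(N_r)\supset N_r$. The only plaque is $N_r$ itself. By Lemma~\ref{local} and \eqref{eigen}, $2^{\alpha_r(j-i)}\LL_{i,j}q$ is at most $C\sup q$ near $K$. For continuous $q$ it converges there uniformly to a multiple of $\psi_r$, positive if $q>0$ on $N_r$. Apply Theorem~\ref{compare} as before, taking for $\ell_j(q)$ the average of $2^{\alpha_rj}q$ over an arbitrarily chosen lattice cube with center in $K$. We get $2^{\alpha_rj}q_j\to C\psi_r$ locally uniformly on $W^u(r)$.

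It remains to pass to a general level $n'$. Choose $n=2^j$ with $2n\le n'<4n$, and put $t=\log(n'/n)$. Part (2) follows by monotonicity. For continuous $\phi$, Lemma~\ref{block}(1) gives
\[
\int\phi\,\dd U_{n'}=\int w_t\cdot(\phi\circ\Phi_t)\,\dd U_n+o(U_n(\Delta)),
\]
so (3) follows from \eqref{eigen}. For (1), let $|x|=n'$ and $\theta=\Phi_{-t}(x/n')$. Up to a negligible term, only points of level $n$ with direction within $n^{-1/2}\log n$ of $\theta$ contribute to $u(x)$. Summing Lemma~\ref{block}(2) over them gives $(n')^{d-1}u(x)\sim q_j(\theta)w_t(\theta)/\det D\Phi_t(\theta)$. Now use \eqref{psi}.
\end{proof}

\subsection{Application to the Network Model}
Under (G), a point where $L$ is smallest is a sink. Hence $\alpha(\cdot)$ is an increasing homeomorphism of $(0,\infty)$, and Theorem~\ref{chain}(2) verifies \eqref{rough}. We now take $\lambda=\kappa$.

\begin{theorem}\label{main}
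Assume (A) and (G). Then the limiting degree distribution \eqref{limit} exists, and the number $\alpha$ in \eqref{index} exceeds $1$.
\begin{enumerate}
\item {\sc (Regular variation of the measure.)} If the minimum in \eqref{index} is attained at only one zero $r$, then $t\PP[D/t^{1/\alpha}\in\cdot\,]\to\nu$ in $\MM$, where for some $C\in(0,\infty)$
\[
\nu\{x:|x|>s,\ x/|x|\in\dd\theta\}=Cs^{-\alpha}\,\frac{\mu_r(\dd\theta)}{g(\theta)} .
\]
\item {\sc (Regular variation of the mass function.)} For every source $r$, minimizing or not, there is $C_r\in(0,\infty)$ such that
\[
\lim_{t\to\infty}t^{d+\alpha_r}p([tx])=C_r|x|^{-d-\alpha_r}\,\frac{\psi_r(x/|x|)}{g(x/|x|)},
\]
locally uniformly on the open cone over $W^u(r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertions are Lemma~\ref{cmj}. By \eqref{pu}, $p(x)\sim\kappa u(x)/(|x|g(x/|x|))$ uniformly as $|x|\to\infty$. Average Theorem~\ref{chain} over the initial law $\rho$. Its first part gives (2). Summing its third part over $n>t$ shows that $t^\alpha\PP[|D|>t,\ D/|D|\in\dd\theta]$ converges weakly to $C\mu_r(\dd\theta)/g(\theta)$, which is (1).
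\end{proof}

\begin{remark}
This answers, for these rules, the question of \cite{WR} about how the two kinds of regular variation are related. If the unique minimizer is a source, the limit function in (2) is the density of $\nu$. Otherwise $\nu$ is singular. The mass function is then still regularly varying around every source, but its exponent there is not the one suggested by the tail index.
\end{remark}

\begin{remark}
Any equilibrium can be made the minimizer. Given $h$ satisfying (G) and a zero $r$, replace $h$ by $\epsilon h$, where $0<\epsilon\le1$ and $\epsilon\beta_r<1$. Choose $g\ge1$ equal to $2$ at $r$ and to $1$ at the other zeros, and let $f=\varphi$. Then $\kappa=\EE F(D)\ge\EE|D|=2$. So the index $\kappa/2+\epsilon\beta_r$ of $r$ is less than $\kappa$, while every other index is at least $\kappa$.

For a directed example, put $z=2\theta_1-1$, $g=2-z^2$ and $\pi_1=\theta_1+z(1-4z^2)/20$, with $f=\varphi$. The sinks $z=\pm1/2$ have index $4\kappa/7$. The tail index is the smaller number $\kappa/2+1/10$, which belongs to the source $z=0$.
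\end{remark}

\section{Limit Cycles and Failure of Regular Variation}\label{periodic}
For $d\ge3$ the flow need not be gradient-like. We consider the following alternative to (G).
\begin{itemize}
\item[(C)] The flow has a hyperbolic attracting periodic orbit $\zeta(t)$, of period $T$, on which $g$ is not constant. With $\bar v=T^{-1}\int_0^T\dd t/g(\zeta(t))$, we have $1/g>\bar v$ at every point of $\Delta$ not attracted to this orbit.
\end{itemize}
For an example with $d=3$, use the coordinate $z=\theta_1+\iota\theta_2+\iota^2\theta_3$, where $\iota$ is a primitive cube root of unity. Let $\pi(\theta)$ be the point with coordinate $(2+\mathrm i)z/(1+16|z|^2)$. This has modulus less than $1/2$, so it lies inside the simplex. The circle $|z|=1/4$ is a hyperbolic cycle, traversed at constant speed, and it attracts all points except $z=0$. With $1/g=3+\operatorname{Re}z-|z|^2$ we have $\bar v=3-1/16$, and (C) holds.

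\begin{theorem}\label{cycle}
Assume (A) and (C). Then the limit \eqref{limit} exists and, with $\alpha=\kappa\bar v$,
\[
\PP[|D|\ge n]=n^{-\alpha}\big(\Psi(\log n)+o(1)\big),
\]
where $\Psi$ is positive, continuous and $T$-periodic. After an arbitrarily small change in finitely many values of $f$, which preserves $\kappa$, the function $\Psi$ is not constant. For the changed rule, neither $|D|$ nor $D$ is regularly varying.
\end{theorem}

\begin{proof}
For any $\lambda>0$ put $\alpha=\lambda\bar v$ and $Y_n=n^\alpha e^{-\lambda\tau_n}$. The function
\[
H(t)=\exp\int_0^t\big(\alpha-V(\zeta(s))\big)\,\dd s
\]
is periodic and not constant. Call $j$ \emph{good} if the estimates of Lemma~\ref{block}(1), with $\epsilon=1$, hold between levels $2^j$ and $2^{j+1}$ for the chain restarted at $\tau_{2^j}$. Let $J\ge j_0$ be the first index from which all indices are good. It has all exponential moments.

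The set of points not attracted to the cycle is compact and forward invariant. By (C), $w\le2^{-\alpha-c}$ on an open neighborhood $O$ of it. From index $J$ on, $Y_{2^j}$ therefore decreases geometrically as long as $\theta_{2^j}\in O$.

Suppose that $\theta_{2^i}\notin O$ for some $i\ge J$. The set $\Delta\setminus O$ is a compact part of the basin, so the distance from $\theta_{2^j}$ to the cycle is $O(\omega^{j-i})$ for some $\omega<1$. The phase of the nearest point of the cycle then advances by $\log2+O(\omega^{j-i})$ at each step. Hence for some $S$ we have $\|\theta_n-\zeta(S+\log n)\|\le C(n/2^i)^{-c}$ for all $n\ge2^i$. Consequently $Y_n/H(S+\log n)$ converges and stays within a constant factor of $Y_{2^i}$.

In all cases $\sup_nY_n\le C2^{\alpha J}$, and $Y_n=YH(S+\log n)+o(1)$ for some random $Y\ge0$ and $S$. For the chain started at $x$, dominated convergence gives
\[
n^\alpha\EE e^{-\lambda\tau_n}=\Psi_x(\log n)+o(1),\qquad \Psi_x(t)=\EE[YH(S+t)].
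\]
Take $|x|=2^i$ and $x/|x|=\zeta(0)+O(2^{-i})$. If all indices from $i$ on are good, the errors above have sum $O(2^{-ci})$. The complementary event contributes a negligible amount. So $2^{-\alpha i}\Psi_x(t+i\log2)\to H(t)$ uniformly as $i\to\infty$. Thus $\Psi_{x^*}$ is positive and not constant for some $x^*$ with positive coordinates and $N=|x^*|\ge3$. Every $\be_k$ leads to $x^*$, so $\Psi_{\be_k}>0$. This verifies \eqref{rough}. Taking $\lambda=\kappa$ gives the expansion, with $\Psi=\sum_{|x|=N}u(x)\Psi_x$.

It remains to perturb $f$. With initial law $\rho$, set $I_k(x)=u(x)f_k(x)/(\kappa+F(x))$. Then
\begin{equation}\label{flux}
u(x)=\rho(x)+\sum_kI_k(x-\be_k),\qquad \sum_xI_k(x)=\rho_{\bar k},\qquad f_k=\frac{\kappa I_k}{u-\sum_lI_l},
\end{equation}
where $\rho(\be_k)=\rho_k$ and $\rho(x)=0$ elsewhere. Increase $I_1(x^*-\be_1)$ by a small $s>0$, and keep $f$ unchanged on levels $N$ and above. Since $\alpha>1$, each sum $\sum_xI_k(x)$ changes by $O(s)$. Restore these sums by decreasing $I_k(\be_1)$ for $1\le k\le d$, and keep all other values of $I$ below level $N$.

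Define the new $u$ and $f$ below level $N$ by \eqref{flux}. The new rule is positive and within $O(s)$ of the old one. It satisfies $\rho\,m(\kappa)=\rho$, so $\kappa$ and $\rho$ are unchanged. On level $N$ only $u(x^*)$ has changed, and the new periodic function is $\Psi+s\Psi_{x^*}$. This is constant for at most one $s$. Finally, a positive periodic function of $\log n$ that is continuous and not constant is not slowly varying.
\end{proof}

\section{Application to the Largest Degrees}\label{largest}
We return to (G). The stability of the minimizing equilibrium decides whether the extremes of the finite network resemble those of an independent sample from $p$.

\begin{theorem}\label{hubs}
Assume (A) and (G), and suppose that the minimum in \eqref{index} is attained at only one zero $r$. Let $v_n$ be a node that maximizes $|D_v(n)|$.
\begin{enumerate}
\item If $r$ is a saddle or a source, the point process of the vectors $D_v(n)/n^{1/\alpha}$, $v\le n$, converges in distribution in $\MM$ to a Poisson process with mean measure $\nu$. In particular $|D_{v_n}(n)|/n^{1/\alpha}$ has a Fr\'echet limit. Moreover $v_n/n^{\beta_r/\alpha}$ is tight in $(0,\infty)$.
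\item If $r$ is a sink, then almost surely $v_n$ is eventually unique and constant, and $|D_{v_n}(n)|/n^{1/\alpha}$ converges to a positive finite limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\FF_v$ be generated by the complete paths $X^1,\dots,X^v$. The birth time and type of node $v+1$ are $\FF_v$-measurable. Given $\FF_v$, its path has law $\PP_k$, where $k$ is its type. By Lemma~\ref{cmj}, $We^{\kappa\sigma_v}\sim v$ almost surely.

(1) Put $\eta=\beta_r/\alpha\in(0,1)$, fix $\delta>0$, and let $N=\lceil\delta n^{1/\alpha}\rceil$. For $q$ near $1$, the zero $r$ is still the only minimizer at $\lambda=q\kappa$. So Theorem~\ref{chain}(3) gives
\begin{equation}\label{chern}
n^q\,\EE_ke^{-q\kappa\tau_N}\le Cn^{(q-1)\eta}.
\end{equation}
Let $\Omega_R$ be the event that $e^{\kappa(\sigma_n-\sigma_v)}\le Rn/v$ for all pairs $v\le n$. Its probability tends to $1$ as $R\to\infty$. By Markov's inequality,
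\[
\PP[|D_v(n)|\ge N,\ \Omega_R]\le CR^qv^{-q}n^{(q-1)\eta}.
\]
Sum over $v\le\epsilon n^\eta$ with $q<1$, and over $v\ge n^\eta/\epsilon$ with $q>1$. Each sum is at most $CR^q\epsilon^{|q-1|}$. So the statement about $v_n$ will follow from the Poisson limit, and in proving that limit we may ignore the first $M=[\log n]$ nodes.

The time $t_n=\sigma_M+\kappa^{-1}\log(n/M)$ is $\FF_M$-measurable, and $t_n-\sigma_n\to0$ almost surely. Fix $s\in\RR$. For $v>M$ put $\xi_v=X^v(t_n+s-\sigma_v)/n^{1/\alpha}$, with $\xi_v=0$ if $v$ is not yet born. Let $A=\{x:x\ge y\}$ with $|y|=\delta$, and let $\tau\ge\tau_N$ be the time at which $X$ enters $n^{1/\alpha}A$. Almost surely and uniformly in $t$, the number of nodes $v>M$ of type $k$ born by time $t$ is
\[
(1+o(1))\rho_kWe^{\kappa t}+O\big(\min(M,We^{\kappa t})\big).
\]
Put $t=t_n+s-\tau$ and integrate over the law of $\tau$. Since $\sum_k\rho_k\EE_ke^{-\kappa\tau}=\PP[D\in n^{1/\alpha}A]$, we obtain
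\[
\sum_{v>M}\PP[\xi_v\in A\mid\FF_{v-1}]=(1+o(1))e^{\kappa s}n\PP[D\in n^{1/\alpha}A]+O\Big(\max_k\EE_k\min(M,ne^{-\kappa\tau_N})\Big).
\]
By \eqref{chern} with $q<1$, the error is $O(Mn^{(q-1)\eta})$. So the sum tends to $e^{\kappa s}\nu(A)$. These orthants are $\nu$-continuity sets and determine convergence in $\MM$. Also, uniformly in $v$,
\[
\PP[|\xi_v|\ge\delta\mid\FF_{v-1}]\le e^{q\kappa(t_n+s)}\max_k\EE_ke^{-q\kappa\tau_N}\to0 .
\]

We conclude as in \cite{DuR}. Let $\phi\ge0$ be bounded, continuous and zero near $0$, and put $a_v=\EE[1-e^{-\phi(\xi_v)}\mid\FF_{v-1}]$. Then $\max_va_v\to0$ and $\sum_va_v\to a:=e^{\kappa s}\int(1-e^{-\phi})\,\dd\nu$. The products of $e^{-\phi(\xi_v)}/(1-a_v)$ form a martingale. It is bounded if we stop it just before $\sum a_v$ exceeds $a+1$ or some $a_v$ exceeds $1/2$. Hence $\EE e^{-\sum_v\phi(\xi_v)}\to e^{-a}$, and the points $\xi_v$ converge to a Poisson process with mean measure $e^{\kappa s}\nu$.

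For $s>0$, the counts in $A$ at times $\sigma_n$ and $t_n$ eventually lie between those at $t_n-s$ and $t_n+s$. The latter two are ordered and have Poisson limits. So the probability that they differ is asymptotically at most $(e^{\kappa s}-e^{-\kappa s})\nu(A)$. Letting $s\downarrow0$ allows us to replace $t_n$ by $\sigma_n$.

(2) Here $\alpha=V(r)$. For a single chain put $Y_n=n^\alpha e^{-\kappa\tau_n}$. Call $j$ exceptional if $j\le j_0$, if $\theta_{2^j}\notin N_r$, or if $j$ is not good in the sense of Section~\ref{periodic}. By Theorem~\ref{chain}(3) and Lemma~\ref{block}(1),
\[
\sum_j\EE[Y_{2^j};\ j\text{ exceptional}]<\infty .
\]
We always have $Y_n\le2^\alpha Y_{2^j}$ for $2^j\le n\le2^{j+1}$. Along a run of nonexceptional indices, $\theta_{2^j}$ approaches $r$ geometrically. So $Y_n$ changes by a bounded factor during the run, and it converges if the run is infinite. If there are infinitely many exceptional indices, it follows that $Y_n\to0$. Thus $\EE\sup_nY_n<\infty$ and $Y_n\to Y$ almost surely. Theorem~\ref{chain}(3) gives $\EE Y>0$. The first holding time contributes an independent continuous factor, so $Y$ has no atom in $(0,\infty)$.

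Let $Y^v_n$ and $Y^v$ be these variables for node $v$. Since $|X(t)|=m$ exactly when $\tau_m\le t<\tau_{m+1}$, we have
\[
\frac{|D_v(n)|^\alpha}{n}\to\frac{Y^ve^{-\kappa\sigma_v}}{W},\qquad \sup_{n\ge v}\frac{|D_v(n)|^\alpha}{n}\le\frac Rv\sup_mY^v_m\quad\text{on }\Omega_R .
\]
The bound on the right tends to $0$ as $v\to\infty$, by the Borel--Cantelli lemma. Conditioning successively on $\FF_{v-1}$ shows that almost surely some of the limits are positive and no two positive limits coincide. The node with the largest limit is therefore eventually the only maximizer.
\end{proof}

\end{document}
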